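# The Exact Cost of Deviations in Accelerated Proximal Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the sum of an $L$-smooth convex function and a closed convex function when the proximal operator is inexact and the gradient is evaluated at points displaced by deviations, such as those produced by a neural network. Birgin, Grillo, and Helou recently proved an $O(1/k^2)$ bound for a safeguarded variant of FISTA in this setting. We propose a method that uses the same oracles once per iteration and whose bound is half of theirs at every iteration. We then determine the exact minimax optimality gap of deterministic methods in high dimension, for every number $N$ of gradient evaluations, all bounds $\delta_1,\dots,\delta_N$ on the displacements, and every proximal tolerance $\epsilon$. A fixed-horizon version of the method attains it. The optimal rate of OptISTA is the case $\delta=0$, $\epsilon=0$. If the displacements satisfy $\sum_k(k+1)^2\|\Delta y_k\|^2\le E^2$ and a solution lies within distance $D$ of the initial point, the minimax gap is $\epsilon+(1+o(1))L\Phi/N^2$, where $\Phi=(D+E/2)^2$ for $E\le 2D$ and $\Phi=2DE$ for $E\ge 2D$.

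**Keywords:** Convex Optimization, Learning to Optimize, Inexact Proximal Methods, Oracle Complexity

**MSC codes:** 90C25, 90C60, 68Q25

## 1 Introduction

### 1.1 Convex Composite Optimization Problems

Many models in imaging and statistics minimize a sum $F=f+g$, where $f$ is convex and $L$-smooth and $g$ is convex but possibly nonsmooth. Proximal gradient methods access $f$ through its gradient and $g$ through its proximal operator. Starting within distance $D$ of a solution, FISTA [4] has an optimality gap of at most $2LD^2/N^2$ after $N$ iterations.

The constant 2 is not optimal. For $g=0$, the optimized gradient method [10, 13] asymptotically halves it, and Drori [9] proved an exactly matching lower bound. For composite problems, Jang, Das Gupta, and Ryu [12] introduced OptISTA and proved that its bound $LD^2/(2(\theta_N^2-1))\sim LD^2/N^2$ is exactly optimal. (The number $\theta_N$ is recalled in Section 4.) Other optimized composite methods appear in [6, 21]. These results assume that the proximal operator is exact and that gradients are evaluated at the points the method prescribes.

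### 1.2 Learned Deviations and Inexactness

A learned optimizer deliberately leaves the prescribed points. Banert et al. [2] let a network propose deviations and restrict their norms so that convergence is preserved. A related approach to linear convergence is given in [16]. Birgin, Grillo, and Helou [5] combined deviations with momentum and inexact proximal steps. Their main theorem retains the $O(1/k^2)$ rate, with a constant that is at least that of FISTA and grows when room is made for deviations. It does not say how much of this loss is necessary.

Inexact proximal steps in FISTA-type methods are analyzed in [3, 22], where the $k$-th tolerance enters the bound with a weight of order $k^2/N^2$. Devolder, Glineur, and Nesterov [8] treat gradients at shifted points as an example of a general inexact oracle, and in [7] they trade acceleration for robustness. Optimized methods have also been studied under additive gradient errors [15] and for inexactly smooth functions [24]. Deviations differ from these models because $f$ is exactly smooth, the gradient is exact, and the displacement is known to the method. To our knowledge, the minimax error in this setting has not been determined before.

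### 1.3 Contributions

We present a proximal gradient method with deviations and prove three results.

1. Without a prescribed horizon, and under a safeguard of the kind used in [5], its bound is half that of [5, Thm. 3.1], for every iteration and every parameter sequence $\{\tau_k\}$. Without the safeguard, it has an explicit bound in which the proximal tolerances are averaged (Theorem 3.1).
2. With a prescribed horizon, it is exactly minimax optimal for arbitrary bounds on the displacements of the gradient points and any constant proximal tolerance (Theorems 3.2 and 4.1). This extends the exact optimality result of [12] to all deviation sizes and tolerances.
3. Under a weighted quadratic budget for the displacements, the minimax error has an explicit leading constant, with a change of regime at $E=2D$ (Theorem 4.2). For large budgets it is linear in $E$, whereas the estimate in [5] is quadratic.

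Several ingredients come from earlier work. Long proximal steps followed by averaging go back to [1], and their tolerance of inexact subproblems is used in [14]. Without deviations, our fixed-horizon weights are those of [12, 13]. Squared differences of consecutive subgradients appear in the analyses of [12, 21]. The second weight sequence $B_k\le A_k$ follows the idea of [7], and the use of the conjugate of $f$ is in the spirit of [23]. The lower bound uses a resisting oracle [17] for a smoothed maximum of affine functions, as in [9, 11].

### 1.4 Paper Organization

The problem and the method are described in Section 2. Upper bounds are proved in Section 3 and matching lower bounds in Section 4. Section 5 discusses limitations and open questions.

**Notation:** The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are Euclidean, $f^*$ is the convex conjugate of $f$, and $s_\pm=\max\{\pm s,0\}$.

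## 2 Optimization problem and proposed method

We consider the problem
$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x)\tag{1}$$
under the same assumptions as [5].

**Assumption A1** *The function $f:\mathbb R^n\to\mathbb R$ is convex and has an $L$-Lipschitz gradient, with $L>0$.*

**Assumption A2** *The function $g:\mathbb R^n\to(-\infty,\infty]$ is convex, closed, and proper.*

**Assumption A3** *The function $F$ has a minimizer $x_*$. We write $F_*=F(x_*)$.*

Inexact proximal steps are understood as in [5, 22]. For $\rho>0$ and $\epsilon\ge0$, let
$$J_g(w,\rho,\epsilon):=\Big\{z:\ g(x)\ge g(z)+\tfrac1\rho\langle w-z,x-z\rangle-\epsilon\ \text{ for all }x\in\mathbb R^n\Big\}.\tag{2}$$
This set contains the exact proximal point and is contained in the domain of $g$.

The method of [5] is FISTA with step sizes $\tau_k/L$, where $\tau_k\in(0,1]$. Its deviations and tolerances are paid for from a budget that is replenished at each iteration. According to [5, Thm. 3.1], its iterates satisfy
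$$F(x_k)-F_*\le\frac{2L}{\bar\tau_kk^2}\big(\|x_0-x_*\|^2+S_0\big),\qquad\bar\tau_k:=\Big(\frac1k\sum_{i=1}^k\sqrt{\tau_i}\Big)^2,\tag{3}$$
where $S_0\ge0$ is the initial budget, written $2\rho_1R_0$ in [5].

Our method is governed by a *schedule*. This consists of $\nu\in\{0,1\}$, $\omega\ge0$, and numbers $a_k>0$ and $t_k\ge1$ with $t_1=1$. A schedule determines
$$\begin{aligned}
A_k&=\textstyle\sum_{i=1}^ka_i,& \alpha_k&=(1+\omega)a_k,& B_k&=a_kt_k,\\
m_k&=1-t_{k+1}-\omega A_k,& b_k&=\alpha_k-t_k+t_{k+1},& c_k&=a_k(2t_k-1+\nu-\alpha_k),\\
e_k&=m_{k-1}+a_k,& \varphi_k&=(1+\nu)A_k-\omega A_k^2-m_k^2,& \rho_k&=e_k+(\varphi_{k-1}+c_k)/b_k,
\end{aligned}\tag{4}$$
with $A_0=m_0=\varphi_0=0$. It is *admissible* if $B_k\le A_k$, $b_k>0$, $c_k\ge0$, and $\varphi_k\ge0$ at every iteration performed. Substitution in (4) gives
$$m_k=A_k-\sum_{i=1}^kb_i=e_k-b_k,\qquad\varphi_k=\varphi_{k-1}+c_k+2b_ke_k-b_k^2.\tag{5}$$
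Hence $2b_k\rho_k=\varphi_k+\varphi_{k-1}+c_k+b_k^2>0$ for an admissible schedule, and Algorithm 1 is well defined.

---

**Algorithm 1:** Optimized proximal gradient method with deviations

**Require:** $x_0\in\mathbb R^n$, $L>0$, and an admissible schedule.

1. $v_0=x_0$, $\ P_0=Q_0=\hat q_0=0$
2. **for** $k=1,2,\dots$ **do**
3. $\quad y_k=\big(1-\frac1{t_k}\big)v_{k-1}+\frac1{t_k}\big(x_0-(1+\omega)P_{k-1}+Q_{k-1}\big)$
4. $\quad$ Choose $\Delta y_k$, and set $\tilde y_k=y_k+\Delta y_k$ and $p_k=\nabla f(\tilde y_k)/L$
5. $\quad P_k=P_{k-1}+a_kp_k$, $\ \hat p_k=p_k-\frac{B_k}{c_k}\Delta y_k$
6. $\quad v_k=v_{k-1}+\frac{B_k}{A_k}(\tilde y_k-p_k-v_{k-1})$
7. $\quad$ Choose $\Delta w_k$, and set $w_k=x_0-P_k+Q_{k-1}-\frac1{b_k}(\varphi_{k-1}\hat q_{k-1}+c_k\hat p_k)+\Delta w_k$
8. $\quad$ Choose $\epsilon_k\ge0$, and compute $z_k\in J_g(w_k,\rho_k/L,\epsilon_k)$
9. $\quad q_k=(z_k-w_k)/\rho_k$, $\ Q_k=Q_{k-1}+b_kq_k$, $\ \hat q_k=q_k+\frac{b_k}{\varphi_k}\Delta w_k$
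10. **end for**

---

We require $\Delta y_k=0$ when $c_k=0$ and $\Delta w_k=0$ when $\varphi_k=0$. The corresponding terms with a zero denominator are then read as zero. Each iteration has a *charge* $C_k$ and a *credit* $r_k$:
$$C_k:=\frac{B_k^2}{c_k}\|\Delta y_k\|^2+\frac{b_k^2}{\varphi_k}\|\Delta w_k\|^2,\qquad r_k:=c_k\|q_k-\hat p_k\|^2+\varphi_{k-1}\|q_k-\hat q_{k-1}\|^2.\tag{6}$$
Given $S_0\ge0$, a run is *safeguarded* if, for every $k$,
$$C_k+\frac{2b_k\epsilon_k}L\le S_{k-1},\qquad\text{where}\quad S_k:=S_{k-1}-C_k-\frac{2b_k\epsilon_k}L+r_k.\tag{7}$$
Since (7) implies $S_k\ge r_k\ge0$, the condition can always be met. Dividing $S_{k-1}$ among $\Delta y_k$, $\Delta w_k$, and $\epsilon_k$ gives bounds that are known before the oracles are called. The normalized networks of [2, 5] can therefore generate the deviations.

We use two schedules. Their admissibility is proved in Lemmas 3.4 and 3.5.

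**Horizon-free schedule.** Given $\{\tau_k\}\subset(0,1]$, let $\nu=\omega=0$, and define $a_k>0$ and $t_k$ by
$$a_k^2=\tau_k(2A_{k-1}+a_k),\qquad t_k=\min\{A_k/a_k,\ a_k+1\}.\tag{8}$$
At iteration $k$, let $\bar x_k:=(\sum_{i<k}b_iz_i+e_kz_k)/A_k$. The method reports any point $x_k$ with $F(x_k)\le F(\bar x_k)$, for instance $\bar x_k$ itself. This freedom corresponds to the descent deviation $\Delta z_k$ of [5] and permits a monotone variant, but here it does not affect later iterations.

**Fixed-horizon schedule.** Given $N$, choose $\alpha_1,\dots,\alpha_N>0$ with $\alpha_k^2\le2\Gamma_k$, where $\Gamma_k:=\sum_{i\le k}\alpha_i$. Let $\theta>1$ solve $\theta^2-\theta=\Gamma_N$, and set
$$\nu=1,\quad\omega=\frac1{\theta^2-1},\quad a_k=\frac{\alpha_k}{1+\omega},\quad t_k=\min\Big\{\frac{\Gamma_k}{\alpha_k},\max\{1,\alpha_k\}\Big\}\ \ (k\le N),\quad t_{N+1}=\theta.\tag{9}$$
The method reports $x_N:=\sum_{i\le N}b_iz_i/(\theta^2-1)$.

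With either schedule, an iteration uses one gradient, one inexact proximal step, and a fixed number of vector operations. Function values are not needed.

## 3 Convergence results

Assumptions A1–A3 are in force throughout this section. Dividing $f$, $g$, and the tolerances by $L$ does not change the iterates, so **we take $L=1$ in all lemmas and proofs**. Lemmas 3.1–3.3 apply to any admissible schedule.

By [18, Thm. 2.1.5], $f(u)\ge f(y)+\langle\nabla f(y),u-y\rangle+\frac12\|\nabla f(u)-\nabla f(y)\|^2$ for all $u,y$. Since $f^*(\nabla f(y))=\langle\nabla f(y),y\rangle-f(y)$, this means that
$$f(u)\ge\langle p,u\rangle-f^*(p)+\tfrac12\|p-\nabla f(u)\|^2\qquad\text{for all }u\in\mathbb R^n,\ p\in\nabla f(\mathbb R^n).\tag{10}$$

The first lemma builds a quadratic lower model for $f^*$. Because $a_k\le B_k\le A_k$, there is $\chi_k\in[0,1]$ with $\chi_kA_{k-1}=B_k-a_k$. Define $H_0=0$ and
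$$H_k(p):=(1-\chi_k)H_{k-1}(p)+\chi_kH_{k-1}(p_k)+B_k\Big(\langle\tilde y_k,p-p_k\rangle+\tfrac12\|p-p_k\|^2\Big).\tag{11}$$

**Lemma 3.1** *For every $k\ge0$, one has $\nabla H_k(p)=A_k(v_k+p)$, and*
$$A_kf^*(p)-\sum_{i=1}^ka_if^*(p_i)\ge H_k(p)\qquad\text{for all }p\in\nabla f(\mathbb R^n).\tag{12}$$

*Proof:* Both claims hold for $k=0$. We argue by induction. Since $(1-\chi_k)A_{k-1}=A_k-B_k$, the gradient formula follows from (11) and line 6. If $G_k(p)$ denotes the left side of (12), then
$$G_k(p)=(1-\chi_k)G_{k-1}(p)+\chi_kG_{k-1}(p_k)+B_k\big(f^*(p)-f^*(p_k)\big).$$
By (10) with $u=\tilde y_k$, we have $f^*(p)-f^*(p_k)\ge\langle\tilde y_k,p-p_k\rangle+\frac12\|p-p_k\|^2$. Comparison with (11) proves (12). □

We next define a potential. It is a quadratic function of a vector $p$, which will eventually be the gradient at the reported point. Fix $k\ge1$ and $\beta\in[0,b_k]$. Write $\beta_i=b_i$ for $i<k$ and $\beta_k=\beta$, and let
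$$Z_k(p;\beta):=x_0-\sum_{i=1}^ka_i(p_i-p)+\sum_{i=1}^k\beta_i(q_i-p),$$
$$\begin{aligned}W_k(p;\beta):={}&H_k(p)+\sum_{i=1}^k\beta_i\langle q_i-p,z_i\rangle+\tfrac12\|x_0\|^2-\tfrac12\|Z_k(p;\beta)\|^2\\&+\frac\nu2\sum_{i=1}^ka_i\|p_i-p\|^2-\frac\omega2\|P_k-A_kp\|^2.\end{aligned}\tag{13}$$
We omit $\beta$ when it equals $b_k$, and set $Z_0=x_0$ and $W_0=0$. The next lemma shows that the charges and credits determine the minimum of this potential exactly.

**Lemma 3.2** *Let $U_k:=\sum_{i=1}^k(r_i-C_i)$. For all $k\ge1$, $p\in\mathbb R^n$, and $\beta\in[0,b_k]$,*
$$2W_k(p)=U_k+\varphi_k\|p-\hat q_k\|^2,\tag{14}$$
$$2W_k(p;\beta)\ge U_{k-1}-C_k.\tag{15}$$

*Proof:* Identity (14) holds for $k=0$. Assume that it holds for $k-1$.

We first account for the gradient step. Put $h=p-p_k$. By Lemma 3.1,
$$H_{k-1}(p)-H_{k-1}(p_k)=A_{k-1}\big(\langle v_{k-1}+p,h\rangle-\tfrac12\|h\|^2\big).$$
Together with (11), this gives
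$$H_k(p)-H_{k-1}(p)=a_k\big\langle t_k\tilde y_k-(t_k-1)(v_{k-1}+p),h\big\rangle+\tfrac12a_k(2t_k-1)\|h\|^2.$$
We also have $Z_k(p;0)=Z_{k-1}(p)+a_kh$ and $P_k-A_kp=P_{k-1}-A_{k-1}p-a_kh$. The remaining terms of $W_k(p;0)-W_{k-1}(p)$ therefore add up to
$$-a_k\big\langle Z_{k-1}(p)-\omega(P_{k-1}-A_{k-1}p),h\big\rangle+\tfrac12a_k(\nu-\alpha_k)\|h\|^2.$$
By (5), $Z_{k-1}(p)=x_0-P_{k-1}+Q_{k-1}+m_{k-1}p$. The definition of $m_{k-1}$ and line 3 now yield
$$Z_{k-1}(p)-\omega(P_{k-1}-A_{k-1}p)=t_ky_k-(t_k-1)(v_{k-1}+p).$$
Thus $W_k(p;0)-W_{k-1}(p)=B_k\langle\Delta y_k,h\rangle+\frac12c_k\|h\|^2$. Completing the square, we obtain
$$2W_k(p;0)=U_{k-1}-\frac{B_k^2}{c_k}\|\Delta y_k\|^2+\varphi_{k-1}\|p-\hat q_{k-1}\|^2+c_k\|p-\hat p_k\|^2.\tag{16}$$

We next account for the proximal step. Since $Z_k(p;0)=x_0-P_k+Q_{k-1}+e_kp$, definition (13) gives
$$W_k(p;\beta)=W_k(p;0)+\beta\langle p-q_k,\ x_0-P_k+Q_{k-1}+e_kp-z_k\rangle-\tfrac12\beta^2\|p-q_k\|^2.\tag{17}$$
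From (16) and (17),
$$2W_k(q_k)=U_{k-1}-\frac{B_k^2}{c_k}\|\Delta y_k\|^2+r_k.$$
Differentiating the same identities, and using the definition of $\rho_k$ and lines 7 and 9, we find
$$\nabla W_k(q_k)=b_k(\rho_kq_k+w_k-\Delta w_k-z_k)=-b_k\Delta w_k.$$
By (13), (5), and Lemma 3.1, the Hessian of $W_k$ is $(A_k-m_k^2+\nu A_k-\omega A_k^2)I=\varphi_kI$. Expanding $W_k$ around $q_k$ and completing the square proves (14).

Finally, (15) holds at $\beta=0$ by (16) and at $\beta=b_k$ by (14). It holds in between because (17) is concave in $\beta$. □

The following lemma converts the potential into a bound on the optimality gap.

**Lemma 3.3** *Let $\beta\in[0,b_k]$, $A:=\sum_{i=1}^k\beta_i$, and $x:=\sum_{i=1}^k\beta_iz_i/A$. Suppose that $A\ge A_k$ and $\omega=\nu/A$. Then*
$$A(F(x)-F_*)\le\tfrac12\|x_0-x_*\|^2-W_k(\nabla f(x);\beta)+\sum_{i=1}^k\beta_i\epsilon_i.$$

*Proof:* Put $p=\nabla f(x)$, $a'=A-A_k\ge0$, and $Z=Z_k(p;\beta)$. Using $f(x)=\langle p,x\rangle-f^*(p)$, then (12), and then (10) with $u=x_*$, we get
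$$\begin{aligned}Af(x)&\le\sum_i\beta_i\langle p,z_i\rangle-H_k(p)-\sum_ia_if^*(p_i)-a'f^*(p)\\&\le\sum_i\beta_i\langle p,z_i\rangle-H_k(p)+Af(x_*)-\langle P_k+a'p,x_*\rangle-\tfrac12\Omega,\end{aligned}$$
where $\Omega=\sum_ia_i\|p_i-\nabla f(x_*)\|^2+a'\|p-\nabla f(x_*)\|^2$. Minimizing this expression over the vector $\nabla f(x_*)$ shows that $\Omega\ge\sum_ia_i\|p_i-p\|^2-\|P_k-A_kp\|^2/A$. Since also $\Omega\ge0$, for both values of $\nu$ we have
$$\Omega\ge\nu\sum_ia_i\|p_i-p\|^2-\omega\|P_k-A_kp\|^2.$$
Convexity of $g$, definition (2), and line 9 give
$$Ag(x)\le\sum_i\beta_ig(z_i)\le Ag(x_*)+\sum_i\beta_i\big(\langle q_i,x_*-z_i\rangle+\epsilon_i\big).$$
Add the bounds on $Af(x)$ and $Ag(x)$. The inner products involving $x_*$ sum to $\langle Z-x_0,x_*\rangle$, and
$$2\langle Z-x_0,x_*\rangle=\|x_0-x_*\|^2+\|Z\|^2-\|x_0\|^2-\|Z-x_*\|^2.$$
Dropping the last term and comparing with (13) proves the claim. □

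It remains to check the two schedules.

**Lemma 3.4** *The schedule (8) is admissible, $0\le e_k\le b_k$, and $2A_k\ge\bar\tau_kk^2$.*

*Proof:* Clearly $t_1=1$ and $1\le t_k\le A_k/a_k$. We have $e_k=a_k+1-t_k\ge0$ and
$$b_k-e_k=t_{k+1}-1=\min\{A_k/a_{k+1},a_{k+1}\}\in\big(0,\sqrt{A_k}\big].$$
Hence $b_k>0$ and $\varphi_k=A_k-(t_{k+1}-1)^2\ge0$. According to which term attains the minimum in (8), $c_k$ equals $(1-\tau_k)(A_k+A_{k-1})$ or $a_k(a_k+1)$. Both are nonnegative. Finally,
$$\sqrt{A_k}-\sqrt{A_{k-1}}=\frac{a_k}{\sqrt{A_k}+\sqrt{A_{k-1}}}\ge\frac{a_k}{\sqrt{2(A_k+A_{k-1})}}=\sqrt{\frac{\tau_k}2},$$
and summation gives the bound on $A_k$. □

For the fixed-horizon schedule, define
$$\pi_k(\alpha):=\begin{cases}\alpha_k/(2-\alpha_k),&\alpha_k\le1,\\ \alpha_k^2,&\alpha_k>1\text{ and }\alpha_k^2\le\Gamma_k,\\ \Gamma_k^2/(2\Gamma_k-\alpha_k^2),&\Gamma_k<\alpha_k^2\le2\Gamma_k.\end{cases}\tag{18}$$
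The value $+\infty$ is allowed, with $\infty\cdot0=0$. For $\alpha_k>0$, the function $B\mapsto B^2/(2B-\alpha_k^2)$ decreases on $(\alpha_k^2/2,\alpha_k^2]$ and increases afterwards. Therefore
$$\pi_k(\alpha)=\min\Big\{\frac{B^2}{2B-\alpha_k^2}:\ \alpha_k\le B\le\Gamma_k,\ 2B\ge\alpha_k^2\Big\},\tag{19}$$
and the minimum is attained at $B=\alpha_kt_k$.

**Lemma 3.5** *The schedule (9) is admissible, $\sum_{k\le N}b_k=\theta^2-1>A_N$, and $B_k^2/c_k=(1-\theta^{-2})\pi_k(\alpha)$.*

*Proof:* We have $t_1=1$ and $1\le t_k\le\Gamma_k/\alpha_k=A_k/a_k$ for $k\le N$. Also $b_k\ge\alpha_k-\max\{1,\alpha_k\}+1>0$. The condition $\alpha_k^2\le2\Gamma_k$ gives $c_k=a_k(2t_k-\alpha_k)\ge0$. The formula for $B_k^2/c_k$ follows from (19) and $a_k=(1-\theta^{-2})\alpha_k$. Moreover,
$$\sum_{k\le N}b_k=\Gamma_N+\theta-1=\theta^2-1>\Gamma_N>A_N.$$

To prove $\varphi_k\ge0$, put $t=t_{k+1}$ and $\mu=1-\omega A_k=1-\Gamma_k/\theta^2\in[1/\theta,1]$. Then
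$$\varphi_k=(\theta^2-1)(1-\mu^2)-(t-\mu)^2=\Gamma_k(1+\mu)-1-t^2+2t\mu.$$
If $t\mu\le1$, then $0\le t-\mu\le(1-\mu^2)/\mu$. Since $\theta^2-1\ge(1-\mu^2)/\mu^2$, the first expression is nonnegative. This covers $k=N$, where $t\mu=1$.

If $t\mu>1$, then $k<N$ and $t>1$. By (9), $t\le\alpha_{k+1}$ and $t-1\le\Gamma_k/\alpha_{k+1}$, so $\Gamma_k\ge t(t-1)$. The second expression is then at least $(t+1)(t\mu-1)>0$. □

We can now state the upper bounds, for general $L$.

**Theorem 3.1** *With the horizon-free schedule, Algorithm 1 satisfies, for all $k\ge1$,*
$$F(x_k)-F_*\le\frac L{2A_k}\Big(\|x_0-x_*\|^2+\sum_{i=1}^kC_i-\sum_{i=1}^{k-1}r_i\Big)+\bar\epsilon_k,\tag{20}$$
*where $\bar\epsilon_k:=(\sum_{i<k}b_i\epsilon_i+e_k\epsilon_k)/A_k$ is a convex combination of $\epsilon_1,\dots,\epsilon_k$. If the run is safeguarded, then*
$$F(x_k)-F_*\le\frac L{\bar\tau_kk^2}\big(\|x_0-x_*\|^2+S_0\big).\tag{21}$$

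*Proof:* Apply Lemma 3.3 with $\beta=e_k$. By (5), $A=A_k$ and $x=\bar x_k$, so (15) gives (20). Under (7),
$$\sum_{i\le k}(C_i+2b_i\epsilon_i)-\sum_{i<k}r_i\le S_0.$$
Since $e_k\le b_k$ and $2A_k\ge\bar\tau_kk^2$, this proves (21). □

The bound (21) is half of (3). To compare the room left for deviations, take $\tau_k=\tau\in[1/2,1)$. Then
$$a_k=\tau k,\quad A_k=\frac{\tau k(k+1)}2,\quad b_k=\tau k+\frac12,\quad c_k=\tau(1-\tau)k^2,\quad\frac{B_k^2}{c_k}=\frac{\tau(k+1)^2}{4(1-\tau)}.\tag{22}$$
Summing [5, Lem. 3.3] gives an estimate of the same form as (20), and the table compares the two. There, $\hat t_k\ge(k+1)/2$ is the FISTA parameter, with $\hat t_k\sim k/2$. The number $L\varrho$ is the norm of the sum of the gradient and the approximate subgradient computed in the iteration.

| | Method of [5] | Algorithm 1 |
|---|---|---|
| Factor multiplying $\Vert x_0-x_*\Vert^2$ | $L/(2\tau\hat t_k^2)$ | $L/(\tau k(k+1))$ |
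| Charge for moving the gradient point a distance $\delta$ | $\tau\hat t_k^2\delta^2/(1-\tau)$ | $\tau(k+1)^2\delta^2/(4(1-\tau))$ |
| Charge for the tolerance $\epsilon_k$ | $2\tau\hat t_k^2\epsilon_k/L$ | $(2\tau k+1)\epsilon_k/L$ |
| Credit from an iteration without deviations | at most $\tau^2(1-\tau)\hat t_k^2\varrho^2$ | at least $\tau(1-\tau)k^2\varrho^2$ |

For large $k$, one such credit pays for a displacement of about $2(1-\tau)\varrho$ in Algorithm 1, compared with $\sqrt\tau(1-\tau)\varrho$ in [5]. With $\tau=1/2$ and $S_0=0$, Algorithm 1 thus keeps the constant of FISTA while allowing displacements of about $\varrho$, the length of a full proximal gradient step. In (3), that constant requires $\tau=1$, for which the gradient point cannot move.

**Theorem 3.2** *With the fixed-horizon schedule, Algorithm 1 satisfies*
$$F(x_N)-F_*\le\frac L{2(\theta^2-1)}\Big(\|x_0-x_*\|^2+\sum_{k=1}^N(C_k-r_k)\Big)+\frac1{\theta^2-1}\sum_{k=1}^Nb_k\epsilon_k.$$
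*In particular, if $\|x_0-x_*\|\le D$, $\|\Delta y_k\|\le\delta_k$, $\Delta w_k=0$, and $\epsilon_k\le\epsilon$ for all $k$, then*
$$F(x_N)-F_*\le L\,M(\alpha)+\epsilon,\qquad M(\alpha):=\frac{D^2}{2(\theta^2-1)}+\frac1{2\theta^2}\sum_{k=1}^N\pi_k(\alpha)\delta_k^2.\tag{23}$$

*Proof:* By Lemma 3.5, we may apply Lemma 3.3 with $k=N$, $\beta=b_N$, and $A=\theta^2-1$. Then (14) gives the first bound. To obtain (23), drop the credits and use the formulas for $B_k^2/c_k$ and $\sum_kb_k$ in Lemma 3.5. □

## 4 Optimality results

### 4.1 Oracle model

Fix integers $K\ge N\ge1$ and $n\ge2N+K+3$, numbers $L,D>0$ and $\epsilon\ge0$, and $\delta\in\mathbb R_+^N$. A *method* is a deterministic procedure that knows these data and $x_0$. It makes $N$ gradient calls and at most $K$ auxiliary calls, in any order, and then returns a point.

- In the $k$-th *gradient call*, it submits $y$. It receives a point $\tilde y$ with $\|\tilde y-y\|\le\delta_k$, together with $f(\tilde y)$ and $\nabla f(\tilde y)$.
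- In an *auxiliary call*, it either submits $x$ and receives $f(x)$ and $g(x)$, or submits $w$ and $\rho>0$ and receives an element of $J_g(w,\rho,\epsilon)$.

No span condition is imposed. The *risk* of a method is the supremum of the optimality gap at its output, over all problems satisfying A1–A3 with $\|x_0-x_*\|\le D$ and all admissible answers. It is thus the guarantee available when only the norms of the learned deviations are controlled. We denote the infimum of the risk over all methods by $V_N$.

Let
$$\mathcal A_N:=\{\alpha\in\mathbb R_+^N\setminus\{0\}:\ \alpha_k^2\le2\Gamma_k\text{ for all }k\}.$$
The definitions of $\theta$, $\pi_k(\alpha)$, and $M(\alpha)$ apply to every $\alpha\in\mathcal A_N$. A zero entry is implemented by making the corresponding gradient call and ignoring the answer. Deleting such an entry changes neither $\theta$ nor the other $\pi_k$. Hence Theorem 3.2 gives
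$$V_N\le L\,M(\alpha)+\epsilon\qquad\text{for all }\alpha\in\mathcal A_N.\tag{24}$$
Taking $\alpha=(1,0,\dots,0)$ shows that $V_N$ is finite.

### 4.2 The exact minimax gap

As before, $L=1$ in the lemmas and proofs. Let $\Lambda$ be the unit simplex of $\mathbb R^{N+1}$. For $\gamma\in\mathbb R_+^{N+1}$, write $\lambda\gamma$ for the entrywise product and define
$$d_k:=\gamma_k^2-\gamma_k\delta_k\ \ (k\le N),\qquad d_{N+1}:=0,\qquad h_j:=\sum_{i<j}(d_i)_++(d_j)_-,$$
$$\Psi(\gamma):=\min_{\lambda\in\Lambda}\Big\{D\|\lambda\gamma\|+\tfrac12\|\lambda\gamma\|^2+\langle\lambda,h\rangle\Big\}-h_{N+1}-\tfrac12\gamma_{N+1}^2.\tag{25}$$
Since $h_k+d_k=\sum_{i\le k}(d_i)_+$, we have
$$h_j\ge h_k+d_k\qquad\text{whenever }j>k.\tag{26}$$

**Lemma 4.1** *For every $\gamma\in\mathbb R_+^{N+1}$, every method has risk at least $\Psi(\gamma)+\epsilon$.*

*Proof:* Translate so that $x_0=0$, and fix $\eta\in(0,D)$. For orthonormal vectors $\xi_0,\dots,\xi_{N+1}$, let
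$$f(x)=\max_{\lambda\in\Lambda}\sum_{j=1}^{N+1}\Big(\lambda_j\big(\gamma_j\langle\xi_j,x\rangle-h_j\big)-\tfrac12\lambda_j^2\gamma_j^2\Big),\tag{27}$$
$$g(x)=\begin{cases}\epsilon\big(1-\langle\xi_0,x\rangle/\eta\big)_+,&\|x\|\le D,\\+\infty,&\|x\|>D.\end{cases}$$
The function $f$ is the conjugate of the closed, proper, 1-strongly convex function
$$p\mapsto\tfrac12\|p\|^2+\min\Big\{\langle\lambda,h\rangle:\ \lambda\in\Lambda,\ \sum_j\lambda_j\gamma_j\xi_j=p\Big\}.$$
Hence $f$ is convex and 1-smooth, and $\nabla f(x)=\sum_j\lambda_j\gamma_j\xi_j$ for any maximizer $\lambda$ in (27). Assumptions A2 and A3 also hold, and $\|x_*\|\le D$.

We choose the vectors while the method runs. The vector $\xi_k$, for $1\le k\le N$, is chosen once the $k$-th gradient call has been submitted. The vectors $\xi_{N+1}$ and $\xi_0$ are chosen after the output, which we count as a submitted point. Each new vector is orthogonal to the earlier ones and to all points submitted so far. This is possible because $n\ge2N+K+3$. We check that each call has an admissible answer that does not depend on the vectors still to be chosen.

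*Value calls.* All future vectors will be orthogonal to the submitted point $x$. Therefore $f(x)$ and $g(x)$ are already determined.

*Proximal calls.* Return the projection $z$ of $w$ onto the ball of radius $D$. It is a multiple of $w$, so $g(z)=\epsilon$. For every $x$ in the ball, $g(x)\ge0$ and $\langle w-z,x-z\rangle\le0$. Hence $z\in J_g(w,\rho,\epsilon)$.

*Gradient calls.* At the $k$-th call, return $\tilde y=y+\delta_k\xi_k$. Then $\langle\xi_k,\tilde y\rangle=\delta_k$, and $\langle\xi_j,\tilde y\rangle=0$ for $j>k$. Let $\lambda$ maximize the expression in (27), at $x=\tilde y$, over the face of $\Lambda$ supported on $\{1,\dots,k\}$. Let $\partial_j$ denote its partial derivatives at this $\lambda$. By optimality on the face, every index in the support of $\lambda$ maximizes $\partial_j$ among $j\le k$. For $j>k$, inequality (26) gives
$$\partial_j=-h_j\le-h_k-d_k\le\gamma_k\delta_k-h_k-\lambda_k\gamma_k^2=\partial_k.$$
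By concavity, $\lambda$ is a maximizer over all of $\Lambda$. Thus $f(\tilde y)$ and $\nabla f(\tilde y)$ involve only $\xi_1,\dots,\xi_k$.

All answers are therefore valid for the final pair $(f,g)$. The output $x$ is orthogonal to $\xi_{N+1}$ and $\xi_0$. Taking the last vertex of $\Lambda$ in (27) gives
$$F(x)\ge-h_{N+1}-\tfrac12\gamma_{N+1}^2+\epsilon.$$
Let $D'=\sqrt{D^2-\eta^2}$. For $u$ in the span of $\xi_1,\dots,\xi_{N+1}$ with $\|u\|\le D'$, we have $F(u+\eta\xi_0)=f(u)$. Minimize over these $u$ and exchange the minimum with the maximum in (27). This is valid because the expression is affine in $u$, concave in $\lambda$, and both sets are compact and convex. We obtain
$$F_*\le-\min_{\lambda\in\Lambda}\Big\{D'\|\lambda\gamma\|+\tfrac12\|\lambda\gamma\|^2+\langle\lambda,h\rangle\Big\}.$$
Subtracting the last two bounds and letting $\eta\to0$ proves the claim. □

The next lemma shows that these lower bounds are dual to the upper bounds (24).

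**Lemma 4.2** *There is $\alpha\in\mathcal A_N$ such that $M(\alpha)\le\Psi_*:=\sup_{\gamma\ge0}\Psi(\gamma)$.*

*Proof:* By Lemma 4.1 and the finiteness of $V_N$, the number $\Psi_*$ is finite. For $\lambda\in\Lambda$,
$$\langle\lambda,h\rangle-h_{N+1}=\sum_{k=1}^N\Big(\lambda_k(d_k)_--(\lambda_1+\dots+\lambda_k)(d_k)_+\Big).$$
This is the minimum of $-\sum_k\beta_kd_k$ subject to $\lambda_k\le\beta_k\le\lambda_1+\dots+\lambda_k$ for $k\le N$. Let $X$ be the compact convex set of all such pairs $(\lambda,\beta)$. In the variables $s_j=\gamma_j^2$, we have $\Psi(\gamma)=\min_X\mathcal L(s;\lambda,\beta)$, where
$$\mathcal L(s;\lambda,\beta)=D\Big(\sum_j\lambda_j^2s_j\Big)^{1/2}+\frac12\sum_j\lambda_j^2s_j-\frac{s_{N+1}}2-\sum_{k=1}^N\beta_k\big(s_k-\delta_k\sqrt{s_k}\big).$$
This function is continuous, concave in $s\ge0$, and convex in $(\lambda,\beta)$. Since $X$ is compact, Sion's minimax theorem [20] gives $\sup_s\min_X\mathcal L=\min_X\sup_s\mathcal L$. Fix $(\lambda,\beta)\in X$ with $\Psi_*=\sup_s\mathcal L(s;\lambda,\beta)$.

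Replace the first term of $\mathcal L$ by $D\sqrt\sigma$, with a new variable $\sigma\ge0$ and the constraint $\sigma\le\sum_j\lambda_j^2s_j$. The resulting concave program has the finite value $\Psi_*$. It also has a strictly feasible point with all variables positive. By [19, Thm. 28.2], the constraint admits a Lagrange multiplier, which we write as $(\theta^2-1)/2$ with $\theta\ge1$. Consequently,
$$\Psi_*=\sup_{\sigma\ge0}\Big(D\sqrt\sigma-\frac{\theta^2-1}2\sigma\Big)+\sup_{s\ge0}\frac{(\theta^2\lambda_{N+1}^2-1)s}2+\sum_{k=1}^NT_k,$$
where
$$T_k:=\sup_{u\ge0}\Big(\beta_k\delta_ku-\tfrac12(2\beta_k-\theta^2\lambda_k^2)u^2\Big).$$
All these suprema are nonnegative, so each is finite. It follows that $\theta>1$, $\lambda_{N+1}\le1/\theta$, $\theta^2\lambda_k^2\le2\beta_k$, and
$$\Psi_*=\frac{D^2}{2(\theta^2-1)}+\sum_{k=1}^NT_k.\tag{28}$$

Set
$$\kappa=\frac{1-1/\theta}{1-\lambda_{N+1}}\in(0,1],\qquad\alpha_k=\kappa\theta^2\lambda_k,\qquad B_k'=\kappa\theta^2\beta_k.$$
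Then $\Gamma_N=\theta^2-\theta$, $\ \alpha_k\le B_k'\le\Gamma_k$, and $\alpha_k^2\le2\kappa B_k'\le2\Gamma_k$. Hence $\alpha\in\mathcal A_N$, and $\theta$ is the number associated with $\alpha$. Since $\kappa\le1$,
$$\theta^2T_k=\frac1\kappa\sup_{u\ge0}\Big(B_k'\delta_ku-\tfrac12\big(2B_k'-\alpha_k^2/\kappa\big)u^2\Big)\ge\sup_{u\ge0}\Big(B_k'\delta_ku-\tfrac12\big(2B_k'-\alpha_k^2\big)u^2\Big).$$
We claim that the last supremum is at least $\pi_k(\alpha)\delta_k^2/2$. This is trivial if $\alpha_k\delta_k=0$. Otherwise, finiteness forces $2B_k'>\alpha_k^2$, the supremum equals $(B_k'\delta_k)^2/(2(2B_k'-\alpha_k^2))$, and (19) applies. Substitution in (28) gives $\Psi_*\ge M(\alpha)$. □

**Theorem 4.1** *For every $N\ge1$, $\delta\in\mathbb R_+^N$, and $\epsilon\ge0$,*
$$V_N=\epsilon+L\min_{\alpha\in\mathcal A_N}\left\{\frac{D^2}{2(\theta^2-1)}+\frac1{2\theta^2}\sum_{k=1}^N\pi_k(\alpha)\delta_k^2\right\},\qquad\theta=\frac{1+\sqrt{1+4\Gamma_N}}2.\tag{29}$$
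*Algorithm 1, with the fixed-horizon schedule of a minimizer $\alpha$, attains this risk using at most $N$ proximal calls and no function values.*

*Proof:* Let $\alpha$ be given by Lemma 4.2. By Lemma 4.1 and (24), every $\alpha'\in\mathcal A_N$ satisfies
$$M(\alpha)+\epsilon\le\Psi_*+\epsilon\le V_N\le M(\alpha')+\epsilon.$$
Thus $\alpha$ minimizes $M$, and taking $\alpha'=\alpha$ gives equality throughout. □

The proof also identifies the minimum in (29) with $\Psi_*$, the value of a concave maximization problem in the $N+1$ variables $\gamma_j^2$.

When $\delta=0$, the minimizer makes $\Gamma_N$ as large as possible, so $\alpha_k^2=2\Gamma_k$ for all $k$. Then $\alpha_k=2\theta_{k-1}$ and $\theta=\theta_N$, where
$$\theta_0=1,\qquad\theta_k=\frac{1+\sqrt{1+4\theta_{k-1}^2}}2\ \ (1\le k<N),\qquad\theta_N=\frac{1+\sqrt{1+8\theta_{N-1}^2}}2.$$
In this case (29) reads
$$V_N=\frac{LD^2}{2(\theta_N^2-1)}+\epsilon.$$
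For $\epsilon=0$, this is the value found in [12]. Proximal inexactness adds exactly $\epsilon$, with or without deviations.

### 4.3 A quadratic budget for the deviations

Both (22) and the analysis in [5] charge the $k$-th squared displacement with a weight of order $k^2$. Accordingly, let $V_N(E)$ be the minimax risk when the bounds $\delta_k$ are replaced by the single condition
$$\sum_{k=1}^N(k+1)^2\|\tilde y_k-y_k\|^2\le E^2.\tag{30}$$

**Theorem 4.2** *For fixed $D>0$ and $E\ge0$, as $N\to\infty$,*
$$V_N(E)=\epsilon+(1+o(1))\frac{L\Phi}{N^2},\qquad\Phi=\begin{cases}(D+E/2)^2,&E\le2D,\\2DE,&E\ge2D,\end{cases}$$
*uniformly in $\epsilon$ and in the admissible $K$ and $n$. If $E\le2D$, then under (30) the horizon-free schedule with $\tau_k=D/(D+E/2)$ and $\Delta w_k=0$ satisfies*
$$F(x_k)-F_*\le\epsilon+\frac{L(D+E/2)^2}{k(k+1)}\qquad\text{for every }k\le N.\tag{31}$$

*Proof:* Let $\tau=D/(D+E/2)$ if $E\le2D$, and let $\tau=D/E$ otherwise. For the upper bounds we use the horizon-free schedule with $\tau_k=\tau$, so that $a_k=\tau k$ and $2A_k=\tau k(k+1)$.

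If $E=0$, then (31) is immediate from (20). If $0<E\le2D$, then $\tau\in[1/2,1)$. By (20), (22), and (30),
$$F(x_k)-F_*-\epsilon\le\frac1{k(k+1)}\Big(\frac{D^2}\tau+\frac{E^2}{4(1-\tau)}\Big)=\frac{(D+E/2)^2}{k(k+1)}.$$

If $E>2D$, then $\tau<1/2$. For all large $k$ we have $t_k=\tau k+1$ and $B_k^2/c_k=\tau k(\tau k+1)$. For the finitely many remaining $k$, we still have $c_k>0$. Hence there is an integer $m$, depending only on $\tau$, such that $B_k^2/c_k\le\tau^2(k+m+1)^2$ for all $k$. Ignore the first $m$ gradient calls and run Algorithm 1 on the others. By (20) and (30), the final gap is at most
$$\epsilon+\frac{D^2+\tau^2E^2}{\tau(N-m)(N-m+1)}=\epsilon+\frac{2DE}{(N-m)(N-m+1)}.$$

For the lower bound, put $\sigma=\tau E/D\in[0,1]$ and $\zeta=(1-\sigma)/\tau\in[0,1]$. Define $\kappa>0$, $\gamma$, and $\delta$ by
$$\tau\kappa\sum_{j=1}^{N+1}j^{-2\zeta}(j+1)^{1+\zeta}=D^2,\qquad\gamma_j^2=\frac\kappa\tau(j+1)^{-1-\zeta},\qquad\delta_k=\sigma\gamma_k.$$
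Displacements bounded by these $\delta_k$ satisfy (30), because
$$\sum_{k=1}^N(k+1)^2\delta_k^2=\frac{\sigma^2}{\tau^2}\,\tau\kappa\sum_{k=1}^N(k+1)^{1-\zeta}\le\frac{\sigma^2D^2}{\tau^2}=E^2.$$
Lemma 4.1 therefore gives $V_N(E)\ge\epsilon+\Psi(\gamma)$.

Here $d_k=\kappa\zeta(k+1)^{-1-\zeta}$, so $0\le d_k\le\kappa(k^{-\zeta}-(k+1)^{-\zeta})$. The numbers $Y_j:=\kappa(N+1)^{-\zeta}+h_{N+1}-h_j$ thus satisfy $0\le Y_j\le\kappa j^{-\zeta}$, and hence $\sum_jY_j^2/\gamma_j^2\le D^2$. By the Cauchy–Schwarz inequality, $D\|\lambda\gamma\|\ge\sum_j\lambda_jY_j$ for every $\lambda\in\Lambda$. Inserting this in (25) and using $\kappa\sim(2-\zeta)D^2N^{\zeta-2}/\tau$, we obtain
$$\Psi(\gamma)\ge\kappa(N+1)^{-\zeta}-\tfrac12\gamma_{N+1}^2=(1+o(1))\frac{(2-\zeta)D^2}{\tau N^2}.$$
If $E\le2D$, then $\sigma=2(1-\tau)$ and $2-\zeta=1/\tau$. If $E\ge2D$, then $\sigma=1$ and $\zeta=0$. In both cases $(2-\zeta)D^2/\tau=\Phi$. □

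Under (30), summing [5, Lem. 3.3] with a constant $\tau$ and discarding the credits gives at best $(2+o(1))L(D+E/2)^2/N^2$, even for exact proximal steps. This is twice the minimax value when $E\le2D$, and the ratio grows without bound as $E/D\to\infty$.

## 5 Conclusion and future work

Algorithm 1 halves the bound of [5, Thm. 3.1] under the same assumptions and with the same number of oracle calls. With a prescribed horizon, it attains the exact minimax gap for arbitrary bounds on the displacements of the gradient points and any constant proximal tolerance.

These guarantees concern a new iteration, not the iteration of [5]. For constant $\tau$, its proximal steps have size of order $k/L$. A given tolerance may therefore require more work from an inner solver, and we make no claim about total inner work. The lower bounds apply to deterministic methods in high dimension. We have not shown that the charge for $\Delta w_k$ is optimal, or that the weights in Theorem 3.2 are optimal for unequal tolerances. These two questions remain open here, as does the practical performance of Algorithm 1 with trained deviations.
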